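# A Direct Proof of the Stability Bound for Magnitude-Preserving Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the stability bound of Cortes, Mohri, and Rastogi for magnitude-preserving ranking, with its original hypotheses and constants. The usual argument bounds the mean of the generalization gap and then applies McDiarmid's inequality. We replace both steps with one estimate: when samples are weighted exponentially by their gap, the conditional distribution of any one pair of examples changes little. No martingale, ghost sample, or concentration theorem is needed. The same argument improves the dependence of the bound on the stability coefficient.

## 1 Motivation

Algorithmic stability gives generalization guarantees for algorithms whose output depends weakly on each training example (Bousquet & Elisseeff, 2002). It has been applied to ranking, where the cost is a function of two examples (Agarwal & Niyogi, 2005; Cortes et al., 2007; Agarwal & Niyogi, 2009). The main theorem of Cortes et al. (2007) concerns a $\beta$-stable algorithm trained on $m$ examples, with a ranking cost bounded by $B$. It states that the true and empirical errors differ by more than $\epsilon+2\beta$ with probability at most $2\exp\big(-m\epsilon^2/(2(\beta m+B)^2)\big)$.

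The simplest proof we know of a bound of this kind is the one shared by these papers. It bounds the mean of the gap by exchanging training examples with fresh ones, checks that the gap has bounded differences, and applies McDiarmid's inequality (McDiarmid, 1989). This route has two drawbacks.

The first is that the concentration argument is left to McDiarmid's inequality, whose proof requires a martingale decomposition, Hoeffding's lemma, and an iteration over the sample.

The second is that it does not deliver the stated constants. Cortes et al. define stability by the *removal* of an example, but their Equations 56, 59, and 63 use the same $\beta$ for a *replacement*, for which the definition gives $2\beta$. Their Equation 51 also treats the diagonal terms of the empirical error, which vanish, like the other terms. Correcting these steps directly gives $4\beta+B/m$ in place of $2\beta$, and $2\beta m+B$ in place of $\beta m+B$.

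We show that the theorem holds as stated and has a more elementary proof. We bound the mean of the gap under an exponentially weighted distribution, by looking at a single pair of examples. That mean is the derivative of the logarithm of the moment-generating function, so no separate concentration argument is required. The only outside tools are the inequalities of Jensen and Markov.

The closest earlier argument is that of Feldman and Vondrák (2018), for costs of a single example. Building on Bassily et al. (2016) and Steinke and Ullman (2017), they draw many independent samples, select one with exponential weights, and use the differential privacy of this selection to bound the expected maximum gap. The use of exponential weights with uniform stability is their idea, and the rate in our Proposition 1 is theirs. Weighting the distribution of one sample removes the copies, the selection, and the maximum, and gives the constants needed here. Feldman and Vondrák (2019) report other derivations of that rate, including one by Weinberger and Rakhlin, which we have not seen, that bounds the moment-generating function using a second-moment estimate. Bounding this function through its derivative is a standard device (see Chatterjee, 2007), and the reduction to disjoint pairs is due to Hoeffding (1963). Better rates are known, with longer proofs and larger constants (Bousquet et al., 2020; Lei et al., 2020; Nguyen-Cung & Nguyen, 2026).

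Section 2 recalls the cost functions and records the properties we use. Section 3 proves the main estimate and derives the theorem from it.

## 2 Cost functions

Let $Z\subseteq X\times\mathbb R$ be the set of labeled examples $z=(x,y)$ that can occur, and let $S=(z_1,\dots,z_m)$ be drawn i.i.d. from a distribution $D$ on $Z$. All functions are assumed measurable. For a cost $c$, the true and empirical errors of a hypothesis $h\colon X\to\mathbb R$ are

$$R(h)=\mathrm E_{z,z'\sim D}[c(h,z,z')],\qquad \widehat R(h)=\frac1{m^2}\sum_{i=1}^m\sum_{j=1}^m c(h,z_i,z_j).\tag{1}$$

Write $u=h(x')-h(x)$ for the predicted preference and $d=y'-y$ for the true one. For $n\in\{1,2\}$ and $\epsilon_0\ge0$, the costs of Cortes et al. (2007) are[^1]

$$\begin{aligned}
c^n_{\rm HR}&=|u|^n\,1_{ud<0}, & c^n_{\rm MP}&=|u-d|^n,\\
c^n_{\rm HMP}&=|u-d|^n\,1_{ud<0},\qquad & c^n_{\rm SVR}&=\max\{|u-d|-\epsilon_0,\,0\}^n.
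\end{aligned}\tag{2}$$

Each lies between $0$ and $c^n_{\rm MP}$, since $ud<0$ implies $|u|\le|u-d|$.

**Lemma 1.** *Assume that $|h(x)-y|\le M$ on $Z$, where $M>0$, and let $B=(2M)^n$. If $0\le c\le c^n_{\rm MP}$, then $c(h,z,z')\le B$, $c(h,z,z)=0$, and $R(h)\le B/2$.*

*Proof.* Let $r=(h(x)-y+M)/(2M)\in[0,1]$, and define $r'$ from $z'$ in the same way. Then $c/B\le|r-r'|^n\le|r-r'|$, which gives the first two claims. Since $|r-r'|\le r(1-r')+r'(1-r)$, we also have $R(h)/B\le 2\,\mathrm E[r]\,(1-\mathrm E[r])\le 1/2$. □

## 3 Stability bounds

Let $h_S$ be the hypothesis returned on the sample $S$, and let $S^{-i}$ be $S$ without its $i$th example. We use the same notion of stability as Cortes et al. (2007).

**Definition 1.** *An algorithm is uniformly $\beta$-stable for the cost $c$ if, for all $S\in Z^m$, $1\le i\le m$, and $z,z'\in Z$,*

$$|c(h_S,z,z')-c(h_{S^{-i}},z,z')|\le\beta.\tag{3}$$

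Two samples that differ only in position $i$ have the same $S^{-i}$. Replacing one example thus changes the cost by at most $2\beta$, and replacing two changes it by at most $4\beta$.

### 3.1 Independent pairs

In our application of the next proposition, each $w_l$ will be a pair of examples and $f_W$ the cost of the learned hypothesis.

**Proposition 1.** *Let $W=(w_1,\dots,w_k)$ be drawn i.i.d. from a distribution $P$. Let $f_W$ be a $[0,1]$-valued function that changes pointwise by at most $\gamma\le1$ when one coordinate of $W$ is replaced. Set $G=\int f_W\,dP-\frac1k\sum_{l=1}^k f_W(w_l)$ and $\Delta=2\gamma+1/k$. Then, for all $\lambda\ge0$,*

$$\log\mathrm E\big[e^{\pm\lambda G}\big]\le\gamma\lambda+\frac{(1-\gamma)\Delta\lambda^2}{8}.\tag{4}$$

*Proof.* Replacing $f$ with $1-f$ turns $G$ into $-G$, so it suffices to bound $\psi(\lambda)=\log\mathrm E[e^{\lambda G}]$. Its derivative $\psi'(\lambda)$ is the mean of $G$ under the weighted distribution $e^{\lambda G-\psi(\lambda)}\,dP^k$.

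Under this distribution, condition on all coordinates except $w_l$. The conditional distribution $Q$ of $w_l$ has a density $q\propto e^{\lambda G}$ with respect to $P$. Replacing $w_l$ moves $f_W(w_l)$ by at most $1$, and moves $\int f_W\,dP$ and every other $f_W(w_j)$ by at most $\gamma$. It therefore moves $G$ by at most $\Delta$, and any two values of $q$ are within a factor $e^{\lambda\Delta}$ of each other.

It follows that the log-odds of an event $A$ with $0<P(A)<1$ differ by at most $\lambda\Delta$ under $P$ and $Q$. The map $t\mapsto1/(1+e^{-t})$ from log-odds to probabilities has slope at most $1/4$, so $P(A)-Q(A)\le\lambda\Delta/4$. This also holds when $P(A)\in\{0,1\}$, since then $Q(A)=P(A)$. Taking $A=\{q<1\}$ and writing $s=\min\{1,q\}$ gives

$$\int(1-s)\,dP\le\frac{\lambda\Delta}{4}.\tag{5}$$

Now write $f_w$ for $f_W$ when $w_l=w$. For all $w$ and $v$,

$$\begin{aligned}
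f_w(v)-q(v)f_v(v)&\le s(v)\big(f_w(v)-f_v(v)\big)+\big(1-s(v)\big)f_w(v)\\
&\le\gamma+(1-\gamma)\big(1-s(v)\big).
\end{aligned}\tag{6}$$

Integrating over $v\sim P$ and $w\sim Q$, and using Inequality 5, yields

$$\mathrm E_{w\sim Q}\Big[\int f_w\,dP-f_w(w)\Big]\le\gamma+\frac{(1-\gamma)\Delta\lambda}{4}.\tag{7}$$

Averaged over the other coordinates and over $l$, the left-hand side is $\psi'(\lambda)$. Since $\psi(0)=0$, integrating in $\lambda$ proves the claim. □

### 3.2 Magnitude-preserving ranking

The following is Theorem 1 of Cortes et al. (2007).

**Theorem 1.** *Let $c$ be one of the costs in Equation 2. Consider a uniformly $\beta$-stable algorithm whose hypotheses satisfy $|h(x)-y|\le M$ on $Z$. For every $\epsilon>0$,*

$$\Pr_S\Big[|R(h_S)-\widehat R(h_S)|>\epsilon+2\beta\Big]\le2\exp\left(-\frac{m\epsilon^2}{2\big(\beta m+(2M)^n\big)^2}\right).\tag{8}$$

*Proof.* Dividing $c$, $\beta$, and $\epsilon$ by $B=(2M)^n$, we may take $B=1$. Let $\Phi=R(h_S)-\widehat R(h_S)$. Assume for now that $m\ge2$, and let $k=\lfloor m/2\rfloor$. Each permutation $\pi$ of $\{1,\dots,m\}$ selects $k$ disjoint pairs of examples, with gap

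$$G_\pi=R(h_S)-\frac1k\sum_{l=1}^k c\big(h_S,z_{\pi(2l-1)},z_{\pi(2l)}\big).\tag{9}$$

Proposition 1 applies to $G_\pi$ with $P=D\times D$ and $\gamma=\min\{4\beta,1\}$, after conditioning on the unpaired example if $m$ is odd.

As $\pi$ varies, all ordered pairs of distinct indices occur equally often. Since the diagonal terms of $\widehat R$ vanish,

$$\Phi=\frac{R(h_S)}m+\frac1{m!}\sum_\pi\theta\,G_\pi,\qquad\text{where }\theta=1-\frac1m.\tag{10}$$

Let $\rho=\theta\gamma+1/m$. Then $\theta(1-\gamma)=1-\rho$, and $\theta\Delta\le2\rho$ because $k\ge(m-1)/2$. By Lemma 1, $0\le R(h_S)\le1/2$. Jensen's inequality and Proposition 1, applied at $\theta\lambda$, thus give for all $\lambda\ge0$

$$\begin{aligned}
\log\mathrm E\big[e^{\pm\lambda\Phi}\big]&\le\Big(\frac1{2m}+\theta\gamma\Big)\lambda+\frac{\rho(1-\rho)\lambda^2}4\\
&=\frac{\theta\gamma\lambda}2+\frac{\rho\lambda^2+1-(1-\rho\lambda)^2}4\;\le\;2\beta\lambda+\frac{\rho\lambda^2+1}4.
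\end{aligned}\tag{11}$$

Markov's inequality with $\lambda=2\epsilon/\rho$, applied to each sign, yields

$$\Pr\big[|\Phi|>\epsilon+2\beta\big]\le2\exp\Big(\frac14-\frac{\epsilon^2}\rho\Big).\tag{12}$$

Let $\sigma^2=(\beta m+1)^2/m$, so that the claimed bound is $2e^{-\epsilon^2/(2\sigma^2)}$. We have $\rho\le4\beta+1/m\le\frac43\sigma^2$, where the second inequality is equivalent to $(2\beta m-1)^2\ge0$. If $\epsilon\ge\sigma$, the exponent in Inequality 12 is therefore at most

$$\frac14-\frac{3\epsilon^2}{4\sigma^2}\le-\frac{\epsilon^2}{2\sigma^2},$$

as required. If $\epsilon<\sigma$, the claimed bound exceeds $2e^{-1/2}>1$, for any $m$. Finally, if $m=1$ and $\epsilon\ge\sigma$, the event is empty because $|\Phi|\le1\le\sigma$. □

The proof uses no convexity of the cost and no symmetry of the algorithm. It uses Definition 1 only through the bound $4\beta$ for replacing two examples, so it also applies when stability is defined by replacement. Stopping at Inequality 12 gives a better dependence on $\beta$.

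**Corollary 1.** *Under the assumptions of Theorem 1, let $m\ge2$, $B=(2M)^n$, and $0<\delta<1$. With probability at least $1-\delta$,*

$$|R(h_S)-\widehat R(h_S)|\le2\beta+\sqrt{B\Big(4\beta+\frac Bm\Big)\Big(\frac14+\log\frac2\delta\Big)}.\tag{13}$$

*Proof.* Inequality 12 holds for all $\epsilon>0$. Set its right-hand side equal to $\delta$, use $\rho\le4\beta+1/m$, and undo the normalization. □

For the regularization algorithms of Cortes et al. (2007) with trade-off parameter $C$, their Proposition 3 gives a coefficient $\beta=O(C/m)$. Substituting it in Theorem 1 gives their Corollary 1, which is informative for $C\ll\sqrt m$. With the same coefficient, Inequality 13 is informative for $C\ll m$.

## 4 Conclusion

We proved the stability bound for magnitude-preserving ranking from first principles, with its original constants and under its original definition of stability. One estimate on one pair of examples, Inequality 7, does the work of both the ghost-sample computation and McDiarmid's inequality. The rest of the proof is an average over pairings and the completion of two squares.

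[^1]: Their Equation 7 prints $c^n_{\rm SVR}$ as $|u-d-\epsilon_0|^n$ when $|u-d|>\epsilon_0$. We read this as a misprint for the standard form given here, which is the one their SVRank program minimizes. The printed form can exceed the bound $(2M)^n$ on which their own proof relies.
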